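# HYBRID INERTIAL METHODS FOR VARIATIONAL INEQUALITIES BEYOND DEMICONTRACTIVE MAPPINGS AND CONVEX FIXED POINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid inertial algorithm of Truong, Kim and Anh for a variational inequality with a $\sigma$-strongly monotone, Lipschitz continuous operator $A$ over a common fixed point set $\Omega$ in a real Hilbert space. Demicontractivity is replaced by a weaker, infinitesimal condition under which $\Omega$ need not be convex. Suppose that $\Omega$ is $R$-prox-regular and that the condition holds near a solution $x^*$ with $\|Ax^*\|<\sigma R$. We prove that the iterates converge strongly to $x^*$ once they are close enough to it at a late enough index. If $\Omega$ is convex, the condition holds everywhere and the mappings satisfy a growth bound, convergence is global. This case contains the theorem of Truong, Kim and Anh. The bound $\sigma R$ is sharp. For smooth mappings of $\mathbb R^n$ with a normally attracting manifold of fixed points, the condition is also necessary for convergence on all such problems.

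**2020 Mathematics Subject Classification:** 47J25, 47J20, 47H09, 49J52, 65K15.

**Keywords:** Variational inequality, hybrid steepest descent, inertial technique, demicontractive mapping, prox-regular set.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\to\mathcal H$ is an operator. For a nonempty closed set $\Omega\subset\mathcal H$ with proximal normal cone $N(\cdot)$, we consider the problem

$$\text{find } x^*\in\Omega \text{ such that } -Ax^*\in N(x^*). \tag{1.1}$$

When $\Omega$ is convex, this is the classical variational inequality $\langle Ax^*,p-x^*\rangle\ge0$ for all $p\in\Omega$. It then has exactly one solution if $A$ is strongly monotone and Lipschitz continuous [14]. We are concerned with the case where $\Omega$ is known only as the common fixed point set of mappings $S_1,S_2,\dots$, and we then call (1.1) the problem $\mathrm{VIF}(\Omega,A)$.

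The basic method for this problem is Yamada's hybrid steepest-descent method [21], which alternates a nonexpansive mapping with a vanishing step along $-A$. Yamada and Ogura [22] admitted certain quasinonexpansive mappings, and Maingé [16] treated demicontractive ones. Further results for quasinonexpansive mappings and sequences of them are in [2, 8, 9], and recent rates for the related Halpern iteration are in [4]. Truong, Kim and Anh [20, Theorem 3.2] combined the method with inertia in the sense of Polyak [19]. They proved strong convergence for sequences of demicontractive mappings satisfying the condition $(Z)$ of [1].

These results use the fact that a suitable relaxation of $S_k$ never increases the distance to a point of $\Omega$. This property forces the fixed point set to be convex. It fails even for the projection onto a circle.

For nonconvex sets, the closest work falls into three groups.

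- Variational problems on prox-regular sets have been solved by methods that project onto $\Omega$ itself [3, 6] or return to it by a retraction [11]. A bound on the gradient in terms of the convexity modulus and the prox-regularity radius appears in this setting in [3].
- Hesse and Luke [12] and Luke, Thao and Tam [15] developed a local convergence theory for Picard iterations of almost averaged mappings under an error bound. These iterations approach the fixed point set, but do not select a solution of (1.1).
- Slow motion along a smooth attracting manifold of fixed points is described by singular perturbation theory. See [13] for mappings and [7] for gradient flow with a small constant weight decay. These results are finite-dimensional and require smoothness.

Our aim is to prove strong convergence of the algorithm of [20], unchanged, without demicontractivity. We allow a mapping to move a point $x$ away from $p\in\Omega$, provided that a measure of infeasibility decreases at the same time. The increase has to be small relative to this decrease only when $x$ is near $p$. No continuity of the mappings is assumed, and $\Omega$ may have corners.

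Theorem 3.2 gives local convergence when $A$ is $\sigma$-strongly monotone and Lipschitz continuous, $\Omega$ is $R$-prox-regular and $\|Ax^*\|<\sigma R$. This threshold involves only the problem, not the mappings that describe $\Omega$. For convex $\Omega$ the theorem gives global convergence if our condition holds everywhere together with a growth bound, and this strictly extends [20, Theorem 3.2]. To our knowledge, it is the first strong convergence theorem for a hybrid steepest-descent method that admits general prox-regular fixed point sets.

Section 2 introduces the class of mappings. Section 3 states the algorithm and proves the main theorem. Section 4 gives examples, shows that the constants are sharp, and proves that the new condition is necessary in a smooth setting.

## 2. Preliminaries

Let $\Omega\subset\mathcal H$ be nonempty and closed, and put $d(x)=\operatorname{dist}(x,\Omega)$. For $y\in\Omega$, the cone $N(y)$ consists of all $\nu$ such that $y$ is a nearest point of $\Omega$ to $y+s\nu$ for some $s>0$.

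**Definition 2.1.** Let $0<R\le\infty$. The set $\Omega$ is *$R$-prox-regular* if

$$\langle\nu,p-y\rangle\le\frac{\|\nu\|}{2R}\|p-y\|^2,\qquad\forall y,p\in\Omega,\ \nu\in N(y). \tag{2.1}$$

Closed convex sets satisfy this with $R=\infty$.

**Lemma 2.2.** ([10, 18]) *If $\Omega$ is $R$-prox-regular, then each $x$ with $d(x)<R$ has a unique nearest point $Px\in\Omega$. Moreover, $x-Px\in N(Px)$, and $P$ is Lipschitz continuous on $\{d\le r\}$ for every $r<R$.*

We also need the following standard estimate.

**Lemma 2.3.** *Let $\Omega$ be $R$-prox-regular, $p,q\in\Omega$, $\|p-q\|<R$ and $s\in[0,1]$. Then $v=q+s(p-q)$ satisfies $d(v)\le s\|p-q\|^2/(2R)$.*

*Proof.* We have $d(v)\le s\|p-q\|<R$. Apply (2.1) with $\nu=v-Pv$ to $q$ and to $p$, and take the convex combination. This gives

$$d(v)^2\le\frac{d(v)}{2R}\big[d(v)^2+s(1-s)\|p-q\|^2\big]\le\frac{d(v)}{2R}\,s\|p-q\|^2.\qquad\square$$

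**Definition 2.4.** Let $D\subset\mathcal H$. Mappings $T_k:\mathcal H\to\mathcal H$ satisfy the *condition $(Z)$ on $D$* if

$$k_j\to\infty,\quad u_j\in D,\quad u_j\rightharpoonup u,\quad\|u_j-T_{k_j}u_j\|\to0\qquad\text{imply}\qquad u\in\Omega.$$

**Definition 2.5.** The sequence $\{T_k\}$ is *infinitesimally quasinonexpansive on $D$* (relative to $\Omega$) if there exist

- a Lipschitz function $\phi:\mathcal H\to[0,\infty)$ vanishing on $\Omega$,
- functions $\Delta_k:D\to[0,\infty)$ and a constant $b\ge0$,
- a function $\omega:\mathcal H\to[0,\infty)$, bounded on bounded sets, with $\omega(v)\to\omega(0)=0$ as $\|v\|\to0$,

with the following three properties.

$(Q_1)$ For all $k$, $x\in D$ and $s\in[0,1]$,
$$\phi\big(x+s(T_kx-x)\big)\le\phi(x)-s\Delta_k(x).$$
Moreover, for each $\epsilon>0$, the values $\Delta_k(x)$ with $\phi(x)\ge\epsilon$ have a positive lower bound independent of $k$ and $x$.

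$(Q_2)$ For all $k$, $x\in D$ and $p\in\Omega$,
$$\|T_kx-p\|^2\le\|x-p\|^2+\big[\omega(x-p)\|x-p\|+b\phi(x)\big]\Delta_k(x).$$

$(Q_3)$ At least one of the following holds:

- (W) $\{T_k\}$ satisfies $(Z)$ on $D$, and the restriction of $\omega$ to each ball centered at $0$ is weakly continuous at $0$;
- (N) $d\le b\phi$ on $D$.

In finite dimension, (W) is just the condition $(Z)$.

By $(Q_1)$, $\Delta_k\le\phi\le\operatorname{Lip}(\phi)\,d$ on $D$. Hence $(Q_2)$ gives

$$\|T_kx-p\|\le C\|x-p\|,\qquad x\in D,\ p\in\Omega, \tag{2.2}$$

where $C$ is uniform as long as $\|x-p\|$ stays bounded. Together with $(Q_3)$, this shows that the common fixed points of $\{T_k\}$ in $D$ are exactly the points of $\Omega\cap D$.

Recall that $S$ is *$\xi$-demicontractive*, with $0\le\xi<1$, if $\|Sx-p\|^2\le\|x-p\|^2+\xi\|x-Sx\|^2$ for all $x\in\mathcal H$ and $p\in\operatorname{Fix}(S)$. The hypotheses of the next lemma are those imposed on the mappings in [20].

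**Lemma 2.6.** *Let $S_k$ be $\xi_k$-demicontractive with $\Omega=\bigcap_k\operatorname{Fix}(S_k)\ne\emptyset$. Suppose that every bounded sequence $\{u^k\}$ with $\|u^k-S_ku^k\|\to0$ has all its weak cluster points in $\Omega$. Let $0<\inf_i\alpha_i\le\alpha_k\le1-\xi_k$ and $T_k=(1-\alpha_k)I+\alpha_kS_k$. Then $\Omega$ is closed and convex, and Definition 2.5 holds with $D=\mathcal H$ and $\phi=\Delta_k=\omega=0$.*

*Proof.* By [16, Remark 4.2], $T_k$ is quasinonexpansive with the same fixed points as $S_k$. Thus $\Omega$ is closed and convex, and $(Q_1)$ and $(Q_2)$ hold. To verify Definition 2.4, pass to a subsequence along which $k_j$ is strictly increasing. Put $u^{k_j}=u_j$, and let all other $u^k$ equal one point of $\Omega$. Then $\|u^k-S_ku^k\|\to0$, so $u\in\Omega$. $\square$

## 3. Algorithm and its convergence

We work under the following assumptions.

$(A_1)$ $A$ is $L$-Lipschitz continuous, and $\langle Ax-Ay,x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y\in\mathcal H$, where $\sigma>0$.

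$(A_2)$ $\Omega$ is $R$-prox-regular, and the sequence $T_k=(1-\alpha_k)I+\alpha_kS_k$, with $\alpha_k>0$, is infinitesimally quasinonexpansive on a set $D$.

$(A_3)$ For some $a\in(0,1)$,

$$\begin{cases}0<c_1\le\beta_k\le c_2<1,\quad \mu_k\ge0,\quad\tau_k\ge0,\\ 0<\gamma_k<1,\quad\gamma_k\to0,\quad\sum_k\gamma_k=\infty,\quad\tau_k/\gamma_k\to0,\\ \lambda_k>0,\quad\sqrt{1-2\lambda_k\sigma+\lambda_k^2L^2}\le1-a.\end{cases} \tag{3.1}$$

**Algorithm 3.1.** ([20])

**Initialization:** Choose $x^0,x^1\in\mathcal H$ and put $k=1$.

**Step 1.** Put $\theta_k=\min\{\mu_k,\tau_k/\|x^k-x^{k-1}\|\}$ if $x^k\ne x^{k-1}$, and $\theta_k=\mu_k$ otherwise.

**Step 2.** Put

$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ z^k=(1-\gamma_k)T_kw^k+\gamma_k(w^k-\lambda_kAw^k),\\ x^{k+1}=(1-\beta_k)T_kw^k+\beta_kT_kz^k.\end{cases} \tag{3.2}$$

**Step 3.** Increase $k$ by one and go to Step 1.

A *run* is a sequence generated in this way. We also allow a run to start at any index $k=m$, from arbitrary $x^{m-1},x^m$.

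Given a solution $x^*$ of (1.1), put $\Omega_r=\{y\in\Omega:\|y-x^*\|\le r\}$ and

$$r^*=\sup\Big\{r>0:\ \|Ax^*\|+\sup_{y\in\Omega_r}\|Ay\|<2\sigma R\Big\}. \tag{3.3}$$

If $\|Ax^*\|<\sigma R$, Lipschitz continuity gives $r^*\ge2(\sigma R-\|Ax^*\|)/L>0$. If $\Omega$ is convex, then $x^*$ exists and is unique, and we take $R=\infty$, so that $r^*=\infty$.

**Theorem 3.2.** *Suppose that $(A_1)$–$(A_3)$ hold, and let $x^*$ be a solution of $\mathrm{VIF}(\Omega,A)$ with $\|Ax^*\|<\sigma R$.*

(i) *Every bounded run such that $w^k,z^k\in D$ for all large $k$ and $\liminf_k\|x^k-x^*\|<r^*$ converges strongly to $x^*$.*

(ii) *Let $0<r<r^*$, and suppose that $D\supset\{x:\operatorname{dist}(x,\Omega_r)<d_0\}$ for some $d_0>0$. For each $q\in\Omega$ with $\|q-x^*\|<r$ there are $\epsilon_0>0$ and $m_0$ such that every run with $\|x^m-q\|\le\epsilon_0$ for some $m\ge m_0$ converges strongly to $x^*$.*

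(iii) *Suppose that $D=\mathcal H$, that $r^*=\infty$, and that for some $u\in\mathcal H$ and $M\ge0$,*

$$\|T_kx-u\|\le\max\{\|x-u\|,M\},\qquad\forall x\in\mathcal H,\ k\ge1. \tag{3.4}$$

*Then every run converges strongly to $x^*$.*

By Lemma 2.6, part (iii) with $u\in\Omega$ and $M=0$ contains [20, Theorem 3.2]. Part (ii) applies with $q=x^*$ whenever $D$ is a neighborhood of $x^*$.

The usual recursion for $\|x^k-x^*\|^2$ does not suffice here, because the accumulated error from $(Q_2)$ at $p=x^*$ can exceed the gain from strong monotonicity. We therefore test against points of $\Omega$ that move with the iterates. We first show that the iterates approach $\Omega$ in norm. We then compare them on short time intervals with the exact projection method, which is a form of Moreau's catching-up scheme [17]. The idea of restarting a comparison trajectory on each interval comes from the theory of asymptotic pseudotrajectories [5].

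*Proof.* By $(A_1)$ and (3.1), $I-\lambda_kA$ is a $(1-a)$-contraction and $a/(2\sigma)\le\lambda_k\le2\sigma/L^2$. Put

$$t_k=\beta_k\gamma_k\lambda_k,\qquad t(m,n)=\sum_{k=m}^{n-1}t_k,\qquad\varepsilon_k=t_k+\tau_k/t_k.$$

Then $t_k$ is comparable to $\gamma_k$, so $\sum_k t_k=\infty$ and $\varepsilon_k\to0$. Step 1 gives $\|w^k-x^k\|\le\tau_k$.

Fix a bounded set $K\subset D$. A *piece* is a part $x^m,\dots,x^n$ of a run, with $m<n$, such that $w^k,z^k\in K$ for $m\le k<n$. By (2.2), all vectors in (3.2) are uniformly bounded on pieces. The test points $p\in\Omega$ used below will also lie in a fixed bounded set. The letters $C,c$ denote positive constants that depend only on these bounded sets and on the data. Define

$$\rho_k=\|z^k-T_kz^k\|,\qquad\delta_k=\Delta_k(w^k)+\Delta_k(z^k),$$

$$v_k(p)=\big[\omega(w^k-p)\|w^k-p\|+b\phi(w^k)\big]\Delta_k(w^k)+\big[\omega(z^k-p)\|z^k-p\|+b\phi(z^k)\big]\Delta_k(z^k).$$

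In particular, $v_k(p)\le C\delta_k$.

**Claim 1.** *On every piece, for $m\le k<n$,*

$$\|x^{k+1}-z^k\|\le\rho_k+Ct_k,\qquad\max\{\phi(w^k),\phi(z^k)\}\le\phi(x^k)+Ct_k, \tag{3.5}$$

$$\phi(x^{k+1})\le\phi(x^k)-c_1\delta_k+Ct_k, \tag{3.6}$$

$$\|x^{k+1}-p\|^2\le(1-ct_k)\|x^k-p\|^2-2t_k\langle Ap,z^k-p\rangle-c\rho_k^2+v_k(p)+C\varepsilon_kt_k. \tag{3.7}$$

We drop the index $k$ where possible. From (3.2), $\|z-Tw\|\le Ct_k$ and

$$x^{k+1}=z+\beta(Tz-z)+(1-\beta)(Tw-z).$$

Applying $(Q_1)$ at $w$ with $s=1$ and at $z$ with $s=\beta$, we get

$$\phi(z)\le\phi(w)-\Delta(w)+Ct_k,\qquad\phi(x^{k+1})\le\phi(z)-\beta\Delta(z)+Ct_k.$$

These relations give (3.5) and (3.6).

Next, let $G=I-\lambda A$. Then $z-p=(1-\gamma)(Tw-p)+\gamma(Gw-Gp)-\gamma\lambda Ap$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity yield, as in [20],

$$\|z-p\|^2\le(1-\gamma)\|Tw-p\|^2+\gamma(1-a)\|w-p\|^2-2\gamma\lambda\langle Ap,z-p\rangle.$$

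Using $(Q_2)$ at $z$ and at $w$, we obtain

$$\begin{aligned}\|x^{k+1}-p\|^2&=(1-\beta)\|Tw-p\|^2+\beta\|Tz-p\|^2-\beta(1-\beta)\|Tw-Tz\|^2\\&\le(1-a\beta\gamma)\|w-p\|^2-2t_k\langle Ap,z-p\rangle-c_1(1-c_2)\|Tw-Tz\|^2+v_k(p).\end{aligned}$$

Since $\|w-p\|^2\le\|x^k-p\|^2+C\tau_k$ and $\|Tw-Tz\|^2\ge\rho_k^2/2-Ct_k^2$, this proves (3.7).

Call a sequence of pieces $x^{m_j},\dots,x^{n_j}$ an *admissible family* if $m_j\to\infty$ and $\phi(x^{m_j})\to0$. The pieces may come from different runs, and we suppress this dependence on $j$. The symbol $o(1)$ refers to $j\to\infty$ and is uniform over the indices of the $j$th piece.

**Claim 2.** *In an admissible family, $\max_k\phi(x^k)\to0$. If a run has $w^k,z^k\in K$ for all large $k$, then $\phi(x^k)\to0$.*

Fix $\epsilon>0$ and let $k$ be large. If $\phi(x^k)\ge\epsilon$, then $\phi(w^k)\ge\epsilon/2$. By $(Q_1)$ and (3.6), $\phi$ then decreases at this step by at least a fixed positive amount. If $\phi(x^k)<\epsilon$, then $\phi(x^{k+1})\le2\epsilon$. Both assertions follow.

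Consequently, subsequences and subpieces of an admissible family are admissible. By (3.5), $\phi(w^k)$, $\phi(z^k)$ and $\delta_k$ are $o(1)$. Summing (3.6) and (3.7) gives, for $m_j\le i\le l\le n_j$,

$$\sum_{k=i}^{l-1}\delta_k\le Ct(i,l)+o(1), \tag{3.8}$$

$$\|x^l-p\|^2+c\sum_{k=i}^{l-1}\rho_k^2\le\|x^i-p\|^2+Ct(i,l)+o(1). \tag{3.9}$$

**Claim 3.** *Suppose that an admissible family satisfies either* (a) *$t(m_j,n_j)\to\infty$, or* (b) *$x^{m_j}\to q\in\Omega$. Then $d(x^{n_j})\to0$.*

Under (N), this follows from Claim 2. So assume (W).

A *sample with data $(y,E)$* is a choice of indices $k_j\in[m_j,n_j)$, along a subsequence of $j$, such that

$$\rho_{k_j}\to0,\qquad z^{k_j}\rightharpoonup y,\qquad\|z^{k_j}-y\|^2\to E.$$

In case (a) we also require $t(m_j,k_j)\to\infty$. By $(Z)$, $y\in\Omega$. By (3.5),

$$\|x^{k_j+1}-p\|^2\to E+\|y-p\|^2,\qquad\forall p\in\mathcal H. \tag{3.10}$$

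Consider windows $[i_j,l_j)\subset[m_j,n_j)$ such that $t(i_j,l_j)$ has a finite positive limit, and such that $t(m_j,i_j)\to\infty$ in case (a). Such windows contain a sample, because the number of their indices tends to infinity while $\sum\rho_k^2$ stays bounded by (3.9).

Let $k_j\le l_j$ be two samples along the same subsequence, with data $(y,E)$ and $(y',E')$. If $t(k_j,l_j)\le3h$, then (3.9) and (3.10) with $p=y$ give

$$E'+\|y'-y\|^2\le E+Ch. \tag{3.11}$$

We show that every sample has $E=0$. Suppose instead that the supremum $\bar E$ of these numbers, which is finite, is positive. Fix $\epsilon>0$, and let $h\in(0,1)$ be small in terms of $\epsilon$ and $\bar E$. Choose a sample $(l_j)$ with data $(y',E')$ and $E'>\bar E-h^2$.

In case (b), if $t(m_j,l_j)\le3h$ infinitely often, then (3.9) with $p=q$ gives $E'\le Ch$. This is impossible for small $h$. Thus in both cases $t(m_j,l_j)>3h$ for large $j$. Along a further subsequence there is therefore a sample $(k_j)$, with data $(y,E)$, such that

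$$k_j<l_j,\qquad h\le t(k_j,l_j)\le3h.$$

If a sample with data $(\tilde y,\tilde E)$ lies between $(k_j)$ and $(l_j)$, two applications of (3.11) give

$$\tilde E+\|\tilde y-y\|^2\le\bar E+Ch,\qquad\bar E-h^2\le\tilde E+Ch.$$

Hence $\|\tilde y-y\|\le C_0\sqrt h$ for a constant $C_0$ independent of $h$ and $\epsilon$.

By (W), there is a weakly open neighborhood $V$ of $0$ such that $\omega\le\epsilon$ on the intersection of $V$ with a fixed ball containing all possible vectors $w^k-y$ and $z^k-y$. The set $V$ does not depend on $h$. We take $h$ so small that $V$ contains the closed ball of radius $C_0\sqrt h$ and $C_0\sqrt h\,\|Ay\|<\epsilon$. This is possible because $\|Ay\|\le C$.

There is then $\eta>0$ with the following property. For all large $j$ and all $k\in(k_j,l_j]$ with $\rho_{k-1},\rho_k\le\eta$,

$$\omega(w^k-y)\le\epsilon,\qquad\omega(z^k-y)\le\epsilon,\qquad|\langle Ay,z^k-y\rangle|\le\epsilon. \tag{3.12}$$

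Indeed, otherwise there would be indices $i_j$ violating (3.12) such that, along a subsequence, both $(i_j-1)$ and $(i_j)$ are samples between $(k_j)$ and $(l_j)$. By (3.5), $w^{i_j}-z^{i_j-1}\to0$. Thus $w^{i_j}-y$ and $z^{i_j}-y$ would converge weakly to vectors of norm at most $C_0\sqrt h$, and (3.12) would hold for large $j$.

By (3.9), the number of $k\in(k_j,l_j]$ with $\max\{\rho_{k-1},\rho_k\}>\eta$ is bounded independently of $j$. At each such index, $v_k(y)$ and $t_k$ are $o(1)$. At the other indices, $v_k(y)\le(C\epsilon+o(1))\delta_k$. Hence (3.8) and (3.12) give

$$\sum_{k=k_j+1}^{l_j}\big[v_k(y)+2t_k|\langle Ay,z^k-y\rangle|\big]\le C\epsilon h+o(1).$$

Also, by (3.9) and (3.10), $\|x^k-y\|^2\ge E'-Ch-o(1)\ge\bar E/2$ for $k\in(k_j,l_j]$. We now sum (3.7) over these indices with $p=y$ and let $j\to\infty$. The result is

$$\bar E-h^2\le\bar E-\tfrac12c\bar Eh+C\epsilon h.$$

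Since $c$ and $C$ do not depend on $\epsilon$ or $h$, this is false when first $\epsilon$ and then $h$ are chosen small. So every sample has $E=0$.

Finally, suppose that $d(x^{n_j})\ge\epsilon>0$ along a subsequence, and let $h>0$. If $t(m_j,n_j)\le2h$ infinitely often along it, we are in case (b), and (3.9) with $p=q$ gives $\epsilon^2\le Ch$. Otherwise there is a sample with data $(y,0)$ and $t(k_j,n_j)\le2h$, and (3.9) with $p=y$ gives the same bound. Since $h$ is arbitrary, Claim 3 follows.

We record one more fact. If $\max_kd(x^k)\to0$ in an admissible family, then (3.2) and (2.2) with $p=Px^k$ show that

$$\|w^k-x^k\|+\|z^k-x^k\|+\|x^{k+1}-x^k\|+\|Px^k-x^k\|=o(1). \tag{3.13}$$

**Claim 4.** *Let $0<r<r^*$. No admissible family satisfies all of*

$$\max_kd(x^k)\to0,\quad\liminf_jt(m_j,n_j)>0,\quad\|x^{n_j}-x^*\|\to r,\quad\max_k\|x^k-x^*\|\to r. \tag{3.14}$$

Suppose that such a family exists. By increasing $m_j$, we may assume that $t(m_j,n_j)\to h$, where $h\in(0,1)$ is as small as we wish. Define

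$$y^{m_j}=Px^{m_j},\qquad y^{k+1}=P(y^k-t_kAy^k),\qquad m_j\le k<n_j.$$

As long as $t_k\|Ay^k\|<R$, this step is defined, and

$$y^{k+1}=y^k-t_k(Ay^k+\nu^k),\qquad\nu^k\in N(y^{k+1}),\qquad\|\nu^k\|\le\|Ay^k\|. \tag{3.15}$$

In particular, $\|Ay^{k+1}\|\le(1+2Lt_k)\|Ay^k\|$. By induction, for large $j$ all the $y^k$ are defined and uniformly bounded, and $\|y^{k+1}-y^k\|\le Ct_k$.

Put $e_k=\|x^k-y^k\|$. We use (3.15), then (3.7) with $p=y^k$ together with (3.13), and finally (2.1):

$$\begin{aligned}e_{k+1}^2&\le\|x^{k+1}-y^k\|^2+2t_k\langle Ay^k+\nu^k,x^{k+1}-y^k\rangle+Ct_k^2\\&\le e_k^2+2t_k\langle\nu^k,Px^k-y^{k+1}\rangle+v_k(y^k)+o(1)t_k\\&\le(1+Ct_k)e_k^2+v_k(y^k)+o(1)t_k.\end{aligned}$$

Let $e=\limsup_j\max_ke_k$ and $\bar\omega(s)=\sup_{\|v\|\le s}\omega(v)$. If $e>0$, then (3.13) gives $v_k(y^k)\le(2e\,\bar\omega(2e)+o(1))\delta_k$. Summing, and using $e_{m_j}\to0$ and (3.8), we find

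$$e^2\le Che\big(e+\bar\omega(2e)\big).$$

Since $e\le C$, this first gives $e\le Ch$. Inserting that bound on the right gives

$$e\le h\chi(h),\qquad\chi(h):=C\big(h+\bar\omega(Ch)\big)\to0\quad\text{as }h\to0. \tag{3.16}$$

Now fix $r'\in(r,r^*)$, independently of $h$. By (3.3),

$$g:=\sigma-\frac1{2R}\Big(\|Ax^*\|+\sup_{y\in\Omega_{r'}}\|Ay\|\Big)>0.$$

Put $s_k=\|y^k-x^*\|$. We have $|s_{n_j}-r|\le h\chi(h)+o(1)$ and $|s_k-s_{n_j}|\le Ch$. Hence $r/2\le s_k\le r'$ for small $h$ and large $j$. Strong monotonicity and (2.1), applied to $-Ax^*\in N(x^*)$ and to $\nu^k\in N(y^{k+1})$, give

$$\langle Ay^{k+1}+\nu^k,y^{k+1}-x^*\rangle\ge\Big(\sigma-\frac{\|Ax^*\|+\|\nu^k\|}{2R}\Big)s_{k+1}^2\ge\frac{gr^2}4.$$

By (3.15), it follows that $s_k^2\ge s_{k+1}^2+gr^2t_k/2-Ct_k^2$. We sum over the piece and use $\limsup_j s_{m_j}\le r$ to get

$$r^2\ge(r-h\chi(h))^2+gr^2h/2.$$

Thus $\chi(h)\ge gr/4$ for all small $h$, contrary to (3.16). This proves Claim 4.

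**Proof of (i).** By (2.2), the points $w^k,z^k$ eventually lie in a bounded set $K\subset D$. By Claim 2, any pieces of the run with $m_j\to\infty$ form an admissible family. Claim 3(a), with $n_j=j$ and $m_j\to\infty$ slowly enough, gives $d(x^k)\to0$. Hence $\|x^{k+1}-x^k\|\to0$ by (3.13).

Let $r_0=\liminf_k\|x^k-x^*\|$, and suppose that the upper limit is larger. Choose $r>r_0$ below both that upper limit and $r^*$. Choose $m_j\to\infty$ with $\|x^{m_j}-x^*\|\to r_0$, and let $n_j$ be the first later index with $\|x^{n_j}-x^*\|\ge r$. By (3.9) with $p=x^*$,

$$r^2\le r_0^2+C\liminf_jt(m_j,n_j).$$

So (3.14) holds, contrary to Claim 4. Therefore $\|x^k-x^*\|\to r_0$. If $r_0>0$, pieces with $m_j\to\infty$ and $t(m_j,n_j)\to1$ satisfy (3.14) with $r=r_0$. Hence $r_0=0$.

**Proof of (ii).** Let $K=\{x:\operatorname{dist}(x,\Omega_r)<d_0\}$. Choose $r_1$ with $\|q-x^*\|<r_1<r$ and a small $d_1\in(0,\min\{R,r-r_1\})$. Put

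$$U=\{x:\|x-x^*\|<r_1,\ d(x)<d_1\}.$$

If $x^k\in U$, then $Px^k\in\Omega_r$ and $\|w^k-Px^k\|\le d_1+\tau_k$. So $w^k\in K$ when $d_1$ is small and $k$ is large. Then (2.2) gives $\|z^k-Px^k\|\le C(d_1+t_k)$. We can thus fix $d_1$ so that, for all large $k$, $x^k\in U$ implies $w^k,z^k\in K$. By (i), a run that eventually remains in $U$ converges to $x^*$.

If (ii) were false, there would be runs with $m_j\to\infty$ and $x^{m_j}\to q$ that leave $U$ at a first index $n_j>m_j$. These pieces form an admissible family. Apply Claim 3(b) to the pieces stopped at an index in $(m_j,n_j]$ where $d(x^k)$ is largest. This gives $\max_kd(x^k)\to0$, so $\|x^{n_j}-x^*\|\ge r_1$ for large $j$. By (3.13), and by (3.9) with $p=x^*$, the family satisfies (3.14) with $r_1$ in place of $r$. This contradicts Claim 4.

**Proof of (iii).** By (i), it suffices to prove boundedness. For a run starting at index $m$, choose

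$$B\ge\max\Big\{\|x^m-u\|,\ 2M,\ \frac{2\|Au\|}{a}\sup_k\lambda_k,\ \frac2{ac_1}\sup_k\frac{\tau_k}{\gamma_k}\Big\}.$$

Suppose that $\|x^k-u\|\le B$, and put $B'=B+\tau_k$. Then $\|w^k-u\|$ and $\|T_kw^k-u\|$ are at most $B'$, and

$$\|w^k-\lambda_kAw^k-u\|\le(1-a)B'+\lambda_k\|Au\|\le(1-a/2)B'.$$

Thus $\|z^k-u\|\le(1-a\gamma_k/2)B'$. This bound is at least $M$, so by (3.4) it also holds for $T_kz^k$. Consequently,

$$\|x^{k+1}-u\|\le(1-ac_1\gamma_k/2)(B+\tau_k)\le B.$$

Induction finishes the proof. $\square$

## 4. Examples and sharpness

We first show that Theorem 3.2(iii) is strictly more general than [20, Theorem 3.2], even for convex $\Omega$ and without an error bound.

**Example 4.1.** Let $T_k'$ be any mappings on a Hilbert space $\mathcal H'$ obtained as in Lemma 2.6, with common fixed point set $\Omega'$. On $\mathcal H=\mathcal H'\times\mathbb R^2$, put

$$T_k(x',s,t)=\big(T_k'x',\ s+g,\ t/2\big),\qquad g=\frac{t^2}{4(1+s^2+t^2)}.$$

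Then $\Omega=\Omega'\times\mathbb R\times\{0\}$. Let $x=(x',s,t)$ and $p=(p',s_0,0)\in\Omega$. If $t\ne0$, then $\|T_kx-p\|^2-\|x-p\|^2\to+\infty$ as $s_0\to-\infty$. Hence $T_k$ is not demicontractive, and the same argument applies to every relaxation of $T_k$ with a positive parameter.

Condition $(Q_1)$ holds with $\phi=|t|$ and $\Delta_k=|t|/2$. Put $\ell=\|(s-s_0,t)\|$. Since $g\le|t|\ell/4$ and $g\le\ell$,

$$\|T_kx-p\|^2-\|x-p\|^2\le2g\ell+g^2\le2\ell^2\Delta_k(x).$$

So $(Q_2)$ and (W) hold, with $\omega(v)$ equal to twice the norm of the $\mathbb R^2$-component of $v$. Finally, $2sg+g^2\le3t^2/4$, which gives (3.4) with $u=(p',0,0)$ and $M=0$. Thus every run converges strongly under $(A_1)$ and $(A_3)$.

The next example shows that the constants in Theorem 3.2 cannot be improved in general.

**Example 4.2.** Let $\Omega$ be $R$-prox-regular, let $\bar x$ be any nearest point of $\Omega$ to $x$, and let $p\in\Omega$. Since $\|p-\bar x\|\le2\|x-p\|$, (2.1) gives

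$$\|\bar x-p\|^2\le\|x-p\|^2-d(x)^2+\frac4R\,d(x)\|x-p\|^2. \tag{4.1}$$

Hence a nearest point mapping satisfies Definition 2.5 with $\phi=\Delta_k=d$, $\omega(v)=4\|v\|/R$ and (N).

Now let $\Omega\subset\mathbb R^2$ be the circle of radius $R$ about $0$, and let $T_k$ be a nearest point mapping. Fix $x^*\in\Omega$ and $\vartheta\in[0,1]$, and take

$$Ax=x-(1-\vartheta)x^*,\qquad\lambda_k=1,\qquad\gamma_k<1/2.$$

Then $\sigma=L=1$, the point $x^*$ solves (1.1), and $\|Ax^*\|=\vartheta R$.

If $\vartheta<1$, then $\|Ay\|$ attains its maximum $(2-\vartheta)R$ on $\Omega$ only at $-x^*$, so $r^*=2R$. The run with $x^0=x^1=-x^*$ is constant and stays at distance exactly $r^*$ from $x^*$. Thus the inequality $\liminf_k\|x^k-x^*\|<r^*$ in (i) is sharp for every value of $\|Ax^*\|/(\sigma R)$ in $[0,1)$.

If $\vartheta=1$, every run with $x^{m-1}=x^m\in\Omega$ is constant. Thus local convergence to $x^*$ can fail when $\|Ax^*\|=\sigma R$.

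We turn to hypotheses of the kind used in [12, 15] for Picard iterations. Under an error bound, it is enough that the demicontractive inequality hold up to a term $o(\|x-p\|^2)$.

**Proposition 4.3.** *Let $\Omega$ be $R$-prox-regular. Let $\psi:[0,\infty)\to[0,\infty]$ be nondecreasing with $\psi(t)\to0$ as $t\to0$, and let $\kappa\ge1$ and $\xi_k\ge0$. Suppose that for all $k$, all $x$ in a set $D_0$ and all $p\in\Omega$,*

$$\|S_kx-p\|^2\le\big(1+\psi(\|x-p\|)\big)\|x-p\|^2+\xi_k\|x-S_kx\|^2,\qquad d(x)\le\kappa\|x-S_kx\|. \tag{4.2}$$

*If $\alpha\le\alpha_k\le1-\xi_k-\alpha$ for some $\alpha>0$, then $\{T_k\}$ is infinitesimally quasinonexpansive on $D_0\cap\{d<d_0\}$ for some $d_0>0$.*

*Proof.* We may assume that $\psi(t)>0$ for $t>0$. Put $c_0=\alpha^2/(4\kappa^2)$, and choose $d_0\in(0,R)$ with $\psi(d_0)\le2c_0$. Let $x\in D_0$ with $d=d(x)<d_0$, and put $x_s=x+s(T_kx-x)$ for $s\in[0,1]$. By (4.2),

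$$\|x_s-p\|^2\le\big(1+s\psi(\|x-p\|)\big)\|x-p\|^2-4c_0sd^2. \tag{4.3}$$

Taking $p=Px$ gives $\|x_s-Px\|\le(1-c_0s)d$. Thus $(Q_1)$ and (N) hold with $\phi=d$, $\Delta_k=c_0d$ and $b=1$. Also, $\|T_kx-x\|\le2d$.

For $(Q_2)$ we may assume that $d>0$. The function $F(v)=\|T_kx-v\|^2-\|x-v\|^2$ is affine and $4d$-Lipschitz, and $F(Px)\ge-d^2$. Let $p\in\Omega$ and $\ell=\|x-p\|\ge d$. We always have $F(p)\le4d^2+4d\ell\le8d\ell$.

Suppose now that $\ell$ is so small that $2\ell<R$ and $\eta:=\psi(5\ell)^{1/2}\le1$. If $\eta\ell\le d$, then (4.3) gives $F(p)\le\eta d\ell$. Otherwise put $s=d/(\eta\ell)<1$ and $v=Px+s(p-Px)$. By Lemma 2.3, $d(v)\le2s\ell^2/R$. Moreover, $\|x-Pv\|\le d+4s\ell\le5s\ell$. Hence (4.3), applied at $Pv$, gives $F(Pv)\le25\eta^2s^2\ell^2=25d^2$. It follows that

$$sF(p)=F(v)-(1-s)F(Px)\le26d^2+8ds\ell^2/R.$$

In both cases $F(p)\le(26\eta+8\ell/R)\,d\ell$. So $(Q_2)$ holds with $\omega(v)=\big(26\psi(5\|v\|)^{1/2}+8\|v\|/R\big)/c_0$ for small $\|v\|$, and $\omega(v)=8/c_0$ otherwise. $\square$

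**Example 4.4.** Let $C_1,\dots,C_n\subset\mathcal H$ be $R_0$-prox-regular sets with an $R$-prox-regular intersection $\Omega$. Suppose that $d(x)\le\kappa_0\max_i\operatorname{dist}(x,C_i)$ near $x^*\in\Omega$. Near $x^*$, let $S_k=S$ be the average of the projections onto the $C_i$. By (4.1) and convexity,

$$\|Sx-p\|^2\le\Big(1+\frac{4\|x-p\|}{R_0}\Big)\|x-p\|^2-\frac{d(x)^2}{n\kappa_0^2},\qquad p\in\Omega.$$

With $p=Px$, this gives $\|Sx-Px\|\le\vartheta\,d(x)$ near $x^*$ for some $\vartheta<1$. Hence $\|x-Sx\|\ge(1-\vartheta)d(x)$, and (4.2) holds with $\xi_k=0$. So Theorem 3.2(ii) applies with $\alpha_k=1/2$ whenever $x^*$ solves (1.1) and $\|Ax^*\|<\sigma R$. No projection onto $\Omega$ is computed, and $n$, $R_0$ and $\kappa_0$ do not enter this threshold.

Finally, for smooth mappings Definition 2.5 is exactly the condition that convergence requires. The role of the projection $\Pi_p$ below in the slow dynamics is familiar from singular perturbation theory [13].

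**Theorem 4.5.** *Let $\Omega\subset\mathbb R^n$ be a closed, $R$-prox-regular $C^2$ submanifold without boundary, with tangent spaces $\mathcal T_p$. Let $T_k=T$ be of class $C^1$ near $\Omega$ and equal to the identity on $\Omega$. Assume that for each $p\in\Omega$ the powers of $J_p=T'(p)$ converge to a projection $\Pi_p$ with range $\mathcal T_p$. Then the following are equivalent.*

(a) *Every $\Pi_p$ is an orthogonal projection.*

(b) *Every point of $\Omega$ has a neighborhood on which $\{T_k\}$ is infinitesimally quasinonexpansive.*

(c) *Whenever $(A_1)$ and $(A_3)$ hold and $x^*$ solves* (1.1) *with $\|Ax^*\|<\sigma R$, some run converges to $x^*$.*

*Proof.* Fix $p\in\Omega$ and write $J=J_p$ and $\Pi=\Pi_p$. Then $\Pi J=J\Pi=\Pi$. We first verify $(Q_1)$ and (N) near $p$ without using (a).

The powers of $J(I-\Pi)$ tend to zero, hence decay geometrically. So

$$|u|=\sum_{i\ge0}\|J^i(I-\Pi)u\|$$

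is a seminorm. It vanishes on $\mathcal T_p$ and satisfies $|Ju|=|u|-\|(I-\Pi)u\|$. Put $\phi(x)=|x-Px|$ on $\{d\le\min(1,R/2)\}$, and extend it to a nonnegative Lipschitz function on $\mathbb R^n$.

Let $x\to p$, and write $u=x-Px$ and $d=\|u\|$. Since $T(Px)=Px$,

$$Tx-x=(J-I)u+o(d). \tag{4.4}$$

Since $u\perp\mathcal T_{Px}$, we have $\|(I-\Pi)u\|\ge\operatorname{dist}(u,\mathcal T_p)\ge(1-o(1))d$. Put $x_s=x+s(Tx-x)$. The chord $Px_s-Px$ has length $O(sd)$ and its endpoints tend to $p$. Its distance from $\mathcal T_p$ is therefore $s\,o(d)$, uniformly in $s\in[0,1]$. Hence, on a small closed ball $D$ about $p$,

$$\phi(x_s)\le(1-s)|u|+s|Ju|+s\,o(d)\le\phi(x)-sd/2,\qquad d/2\le\phi(x)\le Cd.$$

This gives $(Q_1)$ with $\Delta_k=d/2$, and also (N).

(a)$\Rightarrow$(b). By uniform continuity of $T'$ near $p$, for $x\in D$ we have

$$\|Tx-x-\nu\|\le\psi(d)\,d,\qquad\nu:=(J_{Px}-I)u,$$

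where $\psi$ is bounded, nondecreasing and tends to $0$ at $0$. By (a), $\pm\nu\in\ker\Pi_{Px}=N(Px)$. Let $q\in\Omega$ and $\ell=\|x-q\|$. Using $\|\nu\|\le Cd$ and (2.1), we get

$$\|Tx-q\|^2-\ell^2\le Cd^2+2\langle-\nu,q-Px\rangle+2\psi(d)d\ell\le\big[Cd+(C\ell+2\psi(\ell))\ell\big]d.$$

Since $d\le2\phi(x)$, this is $(Q_2)$.

(b)$\Rightarrow$(c). Apply Theorem 3.2(ii) with $q=x^*$.

(c)$\Rightarrow$(a). Suppose that $\Pi$ is not orthogonal. Then there is $\nu\perp\mathcal T_p$ with $\|\nu\|<R$ and $\Pi\nu\ne0$. Take $Ax=x-p-\nu$, $\lambda_k=1$, and any other parameters satisfying $(A_3)$. Then $p$ solves (1.1) and $\|Ap\|<\sigma R$, so by (c) some run converges to $p$. Along it, $w^k$, $Tw^k$ and $z^k$ tend to $p$. From (3.2),

$$x^{k+1}-w^k=(Tw^k-w^k)+\beta_k(Tz^k-z^k)+\beta_k\gamma_k(w^k-Tw^k)-t_kAw^k.$$

By (4.4), $\Pi(Tx-x)=o(d(x))$ as $x\to p$. Since $\|w^k-x^k\|=o(t_k)$, we obtain

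$$\Pi(x^{k+1}-x^k)=t_k\Pi\nu+o(t_k+\delta_k),\qquad\delta_k=\tfrac12\big(d(w^k)+d(z^k)\big).$$

The proof of (3.6) used only $(Q_1)$ and the boundedness of $T$ on $K$, so (3.6) holds here. For a fixed large $m$ it gives $\sum_{k=m}^{l-1}\delta_k\le C+Ct(m,l)$. Therefore

$$\frac{\Pi(x^l-x^m)}{t(m,l)}\to\Pi\nu\ne0\qquad\text{as }l\to\infty.$$

Since $t(m,l)\to\infty$, this contradicts the convergence of the run. $\square$

## References

[1] K. Aoyama and Y. Kimura, *Strong convergence theorems for strongly nonexpansive sequences,* Appl. Math. Comput., **217** (2011), 7537–7545.

[2] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings,* Fixed Point Theory Appl., **2014** (2014), Article 17.

[3] M.V. Balashov, *About the gradient projection algorithm for a strongly convex function and a proximally smooth set,* J. Convex Anal., **24** (2017), 493–500.

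[4] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds,* arXiv:2601.14451 (2026).

[5] M. Benaïm and M.W. Hirsch, *Asymptotic pseudotrajectories and chain recurrent flows, with applications,* J. Dynam. Differential Equations, **8** (1996), 141–176.

[6] M. Bounkhel, L. Tadj and A. Hamdi, *Iterative schemes to solve nonconvex variational problems,* J. Inequal. Pure Appl. Math., **4**(1) (2003), Article 14.

[7] E. Boursier, S. Pesme and R.-A. Dragomir, *A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation,* arXiv:2505.20172 (2025).

[8] A. Cegielski, A. Gibali, S. Reich and R. Zalas, *An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space,* Numer. Funct. Anal. Optim., **34** (2013), 1067–1096.

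[9] A. Cegielski, S. Reich and R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications,* SIAM J. Optim., **28** (2018), 1508–1532.

[10] F.H. Clarke, R.J. Stern and P.R. Wolenski, *Proximal smoothness and the lower-$C^2$ property,* J. Convex Anal., **2** (1995), 117–144.

[11] D. Davis, D. Drusvyatskiy and Z. Shi, *Stochastic optimization over proximally smooth sets,* arXiv:2002.06309 (2020).

[12] R. Hesse and D.R. Luke, *Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems,* SIAM J. Optim., **23** (2013), 2397–2419.

[13] S. Jelbart and C. Kuehn, *Discrete geometric singular perturbation theory,* arXiv:2201.06996 (2022).

[14] D. Kinderlehrer and G. Stampacchia, *An introduction to variational inequalities and their applications,* Academic Press, 1980.

[15] D.R. Luke, N.H. Thao and M.K. Tam, *Quantitative convergence analysis of iterated expansive, set-valued mappings,* Math. Oper. Res., **43** (2018), 1143–1176.

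[16] P.E. Maingé, *A hybrid extragradient-viscosity method for monotone operators and fixed point problems,* SIAM J. Control Optim., **47** (2008), 1499–1515.

[17] J.J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space,* J. Differential Equations, **26** (1977), 347–374.

[18] R.A. Poliquin, R.T. Rockafellar and L. Thibault, *Local differentiability of distance functions,* Trans. Amer. Math. Soc., **352** (2000), 5231–5249.

[19] B.T. Polyak, *Some methods of speeding up the convergence of iteration methods,* USSR Comput. Math. Math. Phys., **4**(5) (1964), 1–17.

[20] N.D. Truong, J.K. Kim and T.H.H. Anh, *Hybrid inertial contraction projection methods extended to variational inequality problems,* Nonlinear Funct. Anal. Appl., **27**(1) (2022), 203–221.

[21] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings,* Stud. Comput. Math., **8** (2001), 473–504.

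[22] I. Yamada and N. Ogura, *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings,* Numer. Funct. Anal. Optim., **25** (2004), 619–655.
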